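# On the Limits of Gradient Domination for the LQG Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallah, Toso, and Anderson showed that the linear quadratic Gaussian (LQG) cost is smooth and gradient dominated, up to a geometrically small error and under a reachability condition, over history policies built from the Kalman filter of the plant. We determine what is possible without this side information. We construct a compact family of stable, well-conditioned, third-order plants whose nonzero open-loop and Kalman poles have moduli $\alpha$ and $\rho<\alpha$. Take any $d$-parameter class of linear time-invariant controllers, possibly nonlinear in its parameters, that is shared by these plants and contains the zero controller. If the costs are uniformly smooth and gradient dominated around that controller, with condition number $\kappa$ and additive error $\varepsilon$, then $\varepsilon\gtrsim(\alpha\rho^2)^{2d}/\kappa^2$. Under smoothness alone, $N$ policy gradient steps from zero, with standard step sizes, leave a worst-case gap $\gtrsim(\alpha\rho^2)^{2d}/N^2$. A construction on sufficiently thin families shows that the base $\alpha\rho^2$ and the power of $\kappa$ are both optimal. Finally, near a nondegenerate single-input single-output plant, a smooth finite-dimensional parameterization with locally uniform constants and no additive error exists if and only if the optimal controller is minimal.

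## I. Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) problem because its cost is smooth and gradient dominated on sublevel sets [1]. Two features of this result matter for model-free control. The parameterization $u_t=Kx_t$ can be written down without knowing the plant. Moreover, the constants stay bounded as the plant varies over a well-conditioned compact set.

For the LQG problem, gradient dominance fails for observer-based controllers [2], and the state-space parameterization has suboptimal stationary points [3]. Zheng and Tang [4] recently proved that it has no suboptimal local minima at full order. Li *et al.* [5] obtain global convergence by working with transfer functions, that is, in infinite dimension. Sadamoto and Tanaka [6] optimize over unrestricted input-output history gains, prove convergence to approximate stationary points, and leave gradient dominance open.

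Fallah, Toso, and Anderson [7] recover gradient dominance by restricting the history gain to the row space of a matrix $S_p$, obtained by unrolling the Kalman filter for $p$ steps. Their finite-history guarantee has an additive error of order $\rho_1^p$, where $\rho_1$ bounds the decay rate of the filter. Their model-free algorithm must also be given the projector onto this row space. It is natural to ask whether a better parameterization could dispense with both the projector and the error.

We show that none can, if the constants are to be uniform over plants. The negative results in [2], [3] each concern one parameterization, whereas our main bound covers all finite-dimensional parameterizations at once. It also differs from oracle lower bounds for gradient-dominated functions [8], which take the condition number as given, and from statistical lower bounds for LQG [9].

**Contributions.** All of our examples have one input and one output.

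- We construct a family of plants on which the infinite-history class of [7] is exactly gradient dominated, with three parameters and uniform constants (Lemma 3). On this family, every plant-independent parameterization around the zero controller has error $\gtrsim(\alpha\rho^2)^{2d}/\kappa^2$, and PG from zero is sublinear in the worst case (Theorem 1). Only the costs are assumed to be smooth. Unrestricted history gains obey a stronger bound (Theorem 2).

- For every $\gamma>\alpha\rho^2$, we construct a parameterization with error $\lesssim\gamma^{2d}/\kappa^2$, provided that the family is thin enough and $d$ and $\kappa$ exceed fixed constants (Theorem 3). The tradeoff is therefore sharp.

- We locate the obstruction among general plants that satisfy a nondegeneracy condition. For parameterizations with twice continuously differentiable impulse responses, it occurs exactly where the optimal controller has a pole-zero cancellation (Theorem 4). There, no approximate knowledge of the plant removes it.

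**Table 1.** Gradient dominance in linear quadratic control.

| Work | Problem | Parameterization | Side information | Gradient dominance |
|---|---|---|---|---|
| [1] | LQR | static gain | none | holds |
| [2], [3] | LQG | observer-based, state-space | model in [2], none in [3] | fails |
| [6] | LQG | unrestricted history | none | left open |
| [7] | LQG | lifted history | Kalman projector | holds under reachability, up to truncation error |
| **This work** | LQG | any with $d$ parameters containing $0$ | none | worst-case error $\gtrsim(\alpha\rho^2)^{2d}/\kappa^2$ |

Our proofs use several known ideas. The bound on the length of a gradient trajectory is due to Łojasiewicz; see [10]. Linearizing a model along a short trajectory is the basis of lazy training [11]. The error $\rho^d$ of *linear* $d$-dimensional approximations of stable systems is a classical $n$-width [12], [13]. The closest qualitative result is due to Levin, Kileel, and Boumal [14], who show that a smooth parameterization preserves stationary points for all costs exactly when its differential maps onto the tangent cone. Our setting differs in that the costs are LQG costs, the parameterization may include controllers of any order, and the conclusions are quantitative.

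**Notation.** We write $q$ for the unit delay. For a real series $F=\sum_k[F]_kq^k$, let $\bar F(q):=F(1/q)$ and $[F]_+:=\sum_{k\ge0}[F]_kq^k$. The symbol $\int$ denotes the average over $|q|=1$, and $\langle F,G\rangle:=\int F\bar G$. The corresponding norm is $\|F\|_2$, and $\|F\|_\infty$ is the supremum on $|q|=1$. Vectors carry the Euclidean norm $\|\cdot\|$ unless stated otherwise. The constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the parameters $(\alpha,\rho,\beta)$ of the family in Section II-C, unless stated otherwise.

## II. Problem Formulation

A plant $P=(A,B,C,W,V)$ is a controllable and observable system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
$$
with $x_t\in\mathbb R^{n_x}$ and scalar $u_t,y_t$. The noises are independent, white and Gaussian, with covariances $W\succ0$ and $V>0$. A controller is a causal real-rational transfer function $u=\mathcal K(q)y$. If it stabilizes $P$, its cost $J_P(\mathcal K)$ is the steady-state value of $\mathbb E[Qy_t^2+Ru_t^2]$, where $Q,R>0$ are known.

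Let $L$ be the steady-state Kalman gain, $K^\star$ the LQR gain, $\tilde A=(I-LC)A$ and $\tilde B=(I-LC)B$. The optimal cost $J_P^\star$ is attained by
$$
\mathcal K_P^\star=K^\star\big(I-q(\tilde A+\tilde BK^\star)\big)^{-1}L. \tag{1}
$$

### A. Polynomial and History Representations

We recall standard facts [15], [16]. Define
$$
a=\det(I-qA),\qquad c=\det(I-q\tilde A),\qquad s=\det(I-q(A+BK^\star)),
$$
and write $G=qC(I-qA)^{-1}B=b/a$. The plant has the innovation form $ay=bu+ce$, where $e$ is white with variance $\sigma_e^2$. The polynomials $c$ and $s$ have constant term one and no zeros in $|q|\le1$. They are determined by the spectral factorizations
$$
\sigma_e^2c\bar c=a\bar a\big(V+C(I-qA)^{-1}W(I-q^{-1}A^\top)^{-1}C^\top\big),\qquad
\sigma_s^2s\bar s=Ra\bar a+Qb\bar b. \tag{2}
$$
The gains $L$ and $K^\star$ depend smoothly on the plant. Write $\mathcal K_P^\star=M^\star/D^\star$ with $D^\star=\det(I-q(\tilde A+\tilde BK^\star))$, so that $\deg M^\star<n_x$. The separation principle reads
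$$
aD^\star-bM^\star=cs. \tag{3}
$$

A history policy is $u_t=\tilde Kz_{t,p}$, where $z_{t,p}=(u_{t-1},\dots,u_{t-p},y_t,\dots,y_{t-p+1})$. Equivalently, $Du=My$ with $D(0)=1$, $\deg D\le p$ and $\deg M<p$. The entries of $\tilde K$ are the coefficients of $1-D$ and $M$. The class of [7] consists of the gains $\tilde K=KS_p$, where
$$
S_p=[\,\tilde B\ \cdots\ \tilde A^{p-1}\tilde B\ \ L\ \cdots\ \tilde A^{p-1}L\,].
$$
Its infinite-history cost $J_\infty(K)$ is the cost of (1) with $K$ in place of $K^\star$.

### B. Plant-Independent Parameterizations

Let $\Theta:=\{\theta\in\mathbb R^d:\|\theta\|_1<1\}$. A *parameterization* is any map $\theta\mapsto\mathcal K_\theta$ from $\Theta$ to controllers. It may be designed for a family $\mathcal P$ of plants, but it is the same for every $P\in\mathcal P$. We write $\Delta_P(\theta):=J_P(\mathcal K_\theta)-J_P^\star$ for the optimality gap.

**Definition 1.** Let $L_g,\mu\ge1$ and $\varepsilon\ge0$. A parameterization is *$L_g$-smooth on $\mathcal P$* if, for every $P\in\mathcal P$, every $\mathcal K_\theta$ stabilizes $P$ and $\nabla\Delta_P$ is $L_g$-Lipschitz on $\Theta$. It is *$(\mu,\varepsilon)$-gradient dominated on $\mathcal P$* if
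$$
\Delta_P(\theta)\le\mu\|\nabla\Delta_P(\theta)\|^2+\varepsilon\qquad\text{for all }P\in\mathcal P,\ \theta\in\Theta.
$$
Its *condition number* is $\kappa:=L_g\mu$.

These are the two properties on which the analysis in [7] rests. We require them only near $\theta=0$; any neighborhood of the origin contains a rescaled copy of $\Theta$. By *PG* we mean the iteration
$$
\theta_{n+1}=\theta_n-\eta_n\nabla\Delta_P(\theta_n),\qquad\theta_0=0,\qquad0\le\eta_n\le1/L_g.
$$

**Lemma 1 (Short trajectories).** Let the parameterization be $L_g$-smooth. Suppose that $\Lambda\ge1$ and $\Lambda\Delta_P(0)<1/d$, and define
$$
\mathcal B_P(\Lambda):=\{\theta:\ L_g\|\theta\|^2\le\Lambda\Delta_P(0)\}.
$$

(a) Under $(\mu,\varepsilon)$-gradient dominance, if $\Lambda\ge4\kappa$, then $\min_{\mathcal B_P(\Lambda)}\Delta_P\le\varepsilon$.

(b) If $\Lambda\ge2N$, the PG iterates $\theta_0,\dots,\theta_N$ lie in $\mathcal B_P(\Lambda)$.

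*Proof.* Since $\|\theta\|_1\le\sqrt d\|\theta\|$, the set $\mathcal B_P(\Lambda)$ is a compact subset of $\Theta$.

For (a), run the gradient flow from $0$ as long as $\Delta_P>\varepsilon$. Along it,
$$
-\frac{d}{dt}\sqrt{\Delta_P-\varepsilon}=\frac{\|\nabla\Delta_P\|^2}{2\sqrt{\Delta_P-\varepsilon}}\ge\frac{\|\dot\theta\|}{2\sqrt\mu}.
$$
The trajectory thus has length at most $2\sqrt{\mu\Delta_P(0)}$ and stays in $\mathcal B_P(\Lambda)$. Moreover, $\Delta_P-\varepsilon$ decays at least as fast as $e^{-t/\mu}$.

For (b), as long as the iterates lie in $\Theta$, the descent lemma gives $\sum_n\eta_n\|\nabla\Delta_P(\theta_n)\|^2\le2\Delta_P(0)$. By Cauchy–Schwarz, their squared norms are at most $2N\Delta_P(0)/L_g$. The same bound holds when the last step is shortened. By continuity, no step can therefore reach the boundary of $\Theta$. ∎

### C. A Family of Well-Conditioned Plants

Fix $0<\rho<\alpha<1$ and $Q=R=1$. For $\omega\in[0,2\pi]$, let
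$$
a=1+a_1q+a_2q^2:=1-2\alpha\cos\omega\,q+\alpha^2q^2,\qquad c:=1-2\rho\cos\omega\,q+\rho^2q^2.
$$
For $\xi=(\xi_0,\xi_1)\in\mathbb R^2$, identified with the polynomial $\xi_0+\xi_1q$, let
$$
A=\begin{bmatrix}-a_1&1&0\\-a_2&0&1\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}a_2+\xi_0\\a_1+\xi_1\\1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\end{bmatrix}.
$$
Set $V=\rho^2(1-\rho)^4/20$. On the unit circle, $|c|^2\ge(1-\rho)^4$ and $|a|^2\le16$. By the Fejér–Riesz theorem, there is thus a vector $\mathsf w\in\mathbb R^3$, depending only on $\omega$, with
$$
|c|^2-V|a|^2-3V=|\mathsf w_0+\mathsf w_1q+\mathsf w_2q^2|^2.
$$
Set $W=VI+\mathsf w\mathsf w^\top$. We denote this plant by $P=(\omega,\xi)$, and define
$$
\mathcal P_\beta:=\{(\omega,\xi):\ \omega\in[0,2\pi],\ \|\xi\|\le\beta\}.
$$
Throughout, $0<\beta\le\beta_0$, where $\beta_0$ depends only on $(\alpha,\rho)$ and is decreased finitely many times below.

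Since $C(I-qA)^{-1}=(1,q,q^2)/a$, we have
$$
G_P=U+\frac{q\xi}{a},\qquad U:=\frac{q^3\bar a}{a}.
$$
Thus $G_P$ is a small perturbation of the all-pass system $U$. By (2), $\sigma_e^2=1$ and $\det(I-q\tilde A)=c$. The noise model is $H:=c/a$, and the Kalman poles are $0$ and $\rho e^{\pm i\omega}$.

With $u=0$, the filter satisfies $\hat x_t=A\hat x_{t-1}+Le_t$ and $C\hat x_t=y_t-Ve_t$. Hence $L_1+L_2q+L_3q^2=c-Va$. In these coordinates, a pair $(A,E)$ is controllable if $E_3\ne0$ and $E_1+E_2q+E_3q^2$ is coprime to $a$. This holds for $E=L$, and for $E=B$ at $\xi=0$. By compactness, $(A,B)$ and $(A,L)$ are uniformly controllable on $\mathcal P_\beta$, and $(A,C)$ is uniformly observable.

Since the plants are stable, $\mathcal K$ stabilizes $P$ exactly when its Youla parameter
$$
X_P:=\frac{\mathcal K}{1-G_P\mathcal K}
$$
is stable. In that case $u=X_PHe$ and $y=(1+G_PX_P)He$, so
$$
J_P(\mathcal K)=\|H\|_2^2+2\langle X_P,g_P\rangle+\|X_P\|_P^2, \tag{4}
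$$
where
$$
g_P:=[\bar G_PH\bar H]_+,\qquad\|X\|_P^2:=\int(1+|G_P|^2)|H|^2|X|^2.
$$
The norms $\|\cdot\|_P$ are uniformly equivalent to $\|\cdot\|_2$. Every stable rational function is the Youla parameter of some controller. The optimal parameter $X_P^\star$ therefore minimizes (4) over all causal square-summable series, and
$$
J_P(\mathcal K)-J_P^\star=\|X_P-X_P^\star\|_P^2. \tag{5}
$$
Finally, define
$$
f_P:=\frac{[\bar G_PH]_+}{2H},\qquad F_{\varrho,\omega,\varphi}:=\sum_{k\ge0}\varrho^k\cos(k\omega+\varphi)\,q^k.
$$

**Lemma 2.** For fixed $\omega$, the functions $g_P$ and $f_P$ are linear in $\xi$, and
$$
\|g_P\|_\infty+\|f_P\|_\infty\lesssim\|\xi\|,\qquad\|X_P^\star+f_P\|_2\lesssim\|\xi\|^2,
$$
with constants independent of $\beta$. Moreover, there is $\tau_0>0$ with the following property. For all $\omega$, $\varphi$ and $0<\tau\le\tau_0$, the family $\mathcal P_\beta$ contains a plant with $g_P=\tau F_{\alpha,\omega,\varphi}$ and a plant with $f_P=\tau F_{\rho,\omega,\varphi}$, both with $\|\xi\|\lesssim\tau$.

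*Proof.* The function $\bar UH=q^{-3}c/\bar a$ contains only negative powers of $q$. Therefore,
$$
[\bar UH]_+=[\bar UH\bar H]_+=0, \tag{6}
$$
which proves linearity in $\xi$.

Let $\mathcal S(a):=\{m/a:\deg m\le1\}$, and define $\mathcal S(c)$ likewise. The backward shift $\mathsf ZF:=[q^{-1}F]_+$ acts on $\mathcal S(a)$ with eigenvalues $\alpha e^{\pm i\omega}$. For stable $\psi$ and causal $F$, we have $[\bar\psi F]_+=\psi(\mathsf Z)F$. With $H_1:=\mathsf ZH=(c-a)/(qa)\in\mathcal S(a)$, this gives
$$
[\bar G_PH]_+=a(\mathsf Z)^{-1}(\xi_0H_1+\xi_1\mathsf ZH_1),\qquad g_P=H(\mathsf Z)[\bar G_PH]_+.
$$
Since $a$ and $c$ are coprime, $H_1$ has exact denominator $a$, so $H_1$ and $\mathsf ZH_1$ are linearly independent. The operators $a(\mathsf Z)$ and $H(\mathsf Z)$ are invertible on $\mathcal S(a)$, since $a$ and $H$ have no zeros in $|q|\le1$. Thus $\xi\mapsto g_P$ is a bijection onto $\mathcal S(a)$. Division by $H$ maps $\mathcal S(a)$ onto $\mathcal S(c)$, so $\xi\mapsto f_P$ is a bijection onto $\mathcal S(c)$.

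Use the first two coefficients as coordinates on these spaces. Both bijections are then $2\times2$ matrices that are continuous in $\omega$, so they and their inverses are uniformly bounded. We have $F_{\alpha,\omega,\varphi}\in\mathcal S(a)$ and $F_{\rho,\omega,\varphi}\in\mathcal S(c)$, with coordinates bounded by one. This proves the first bound and the last claim.

For every causal $Y$, optimality gives $\langle X_P^\star,Y\rangle_P=-\langle g_P,Y\rangle$. The definition of $f_P$ gives $2\langle Hf_P,HY\rangle=\langle g_P,Y\rangle$. Hence
$$
\langle X_P^\star+f_P,Y\rangle_P=\int(|G_P|^2-1)|H|^2f_P\bar Y.
$$
Since $\big||G_P|^2-1\big|\lesssim\|\xi\|$, taking $Y=X_P^\star+f_P$ completes the proof. ∎

In particular, the zero controller is optimal when $\xi=0$. We next verify that the family is easy once the Kalman filter is known.

**Lemma 3 (Lifted class).** There is a ball around $K=0$ in $\mathbb R^{1\times3}$ on which the costs $J_\infty(K)$, for $P\in\mathcal P_\beta$, are uniformly smooth and strongly convex. This ball contains every $K^\star$. Hence $J_\infty$ is gradient dominated there with $\varepsilon=0$ and uniform constants. The same holds in the coordinates $\tilde K=KS_p$, uniformly in $p\ge3$.

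*Proof.* Up to a constant, $J_\infty$ is an LQR cost with noise covariance $LL^\top$ [7]. Let $\Sigma_K$ be the controllability Gramian of $(A+BK,L)$. At $\xi=0$, the optimal input $K^\star\hat x_t$ vanishes and $\hat x_t$ has covariance $\Sigma_0\succ0$, so $K^\star=0$. The Hessian at the LQR optimum is $2\sigma_s^2\Sigma_{K^\star}$, which is positive definite. The first claim now follows from continuity and compactness in $\omega$.

The pair $(\tilde A,L)$ is controllable because $(A,L)$ is, and $\tilde A$ is uniformly stable. Thus $S_pS_p^\top$ is uniformly bounded above and below for $p\ge3$. ∎

## III. Lower Bound Analysis

We now consider an arbitrary parameterization under the following assumption.

**Assumption 1.** The parameterization is $L_g$-smooth on $\mathcal P_\beta$, and $\mathcal K_0=0$.

Any class that contains the optimal controllers of $\mathcal P_\beta$ contains the zero controller. We assume nothing about the regularity of $\theta\mapsto\mathcal K_\theta$ or the order of $\mathcal K_\theta$. Write $X_P(\theta)$ for the Youla parameter of $\mathcal K_\theta$.

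The first step shows that smoothness of the costs forces the controller to be nearly linear in $\theta$.

**Lemma 4 (Linearization).** Under Assumption 1, for all $P,P'\in\mathcal P_\beta$ and $\theta\in\Theta$,
$$
\Big|\langle X_{P'}(\theta),g_P\rangle-\tfrac12\nabla\Delta_P(0)^\top\theta\Big|\lesssim L_g\|\theta\|^2.
$$

*Proof.* The identity $X_P-X_{P'}=X_PX_{P'}(G_P-G_{P'})$ implies
$$
|\langle X_P-X_{P'},g_P\rangle|\le\|G_P-G_{P'}\|_\infty\|g_P\|_\infty\|X_P\|_2\|X_{P'}\|_2. \tag{7}
$$
For $P=(\omega,\xi)$, let $P^-=(\omega,-\xi)$, so that $g_{P^-}=-g_P$. By (4),
$$
\begin{aligned}
\Gamma(\theta)&:=J_P(\mathcal K_\theta)+J_{P^-}(\mathcal K_\theta)-2\|H\|_2^2\\
&=2\langle X_P-X_{P^-},g_P\rangle+\|X_P\|_P^2+\|X_{P^-}\|_{P^-}^2.
\end{aligned}
$$
By (7) and Lemma 2, the first term is at most a constant times $\beta^2\|X_P\|_2\|X_{P^-}\|_2$ in absolute value. This constant is independent of $\beta$. For $\beta_0$ small, it follows that $\Gamma(\theta)\gtrsim\|X_P(\theta)\|_2^2$.

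Thus $\Gamma\ge0$ and $\Gamma(0)=0$, so $\nabla\Gamma(0)=0$. Since $\nabla\Gamma$ is $2L_g$-Lipschitz, $\Gamma(\theta)\le L_g\|\theta\|^2$. We conclude that
$$
\|X_P(\theta)\|_2^2\lesssim L_g\|\theta\|^2\qquad\text{for every }P\in\mathcal P_\beta. \tag{8}
$$
Smoothness and (4) also give
$$
\big|2\langle X_P(\theta),g_P\rangle+\|X_P(\theta)\|_P^2-\nabla\Delta_P(0)^\top\theta\big|\le\tfrac12L_g\|\theta\|^2.
$$
Use (8) to remove the quadratic term. Then use (7) and (8) to replace $X_P$ by $X_{P'}$. ∎

**Theorem 1 (Lower bound).** There is $C_1=C_1(\alpha,\rho,\beta)>0$ such that every parameterization with $d\ge1$ parameters that satisfies Assumption 1 has the following properties.

(a) If it is $(\mu,\varepsilon)$-gradient dominated on $\mathcal P_\beta$, then
$$
\varepsilon\ge C_1\frac{(\alpha\rho^2)^{2d}}{\kappa^2}.
$$

(b) For every $N\ge1$, there is $P\in\mathcal P_\beta$ on which every run of PG satisfies
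$$
\min_{n\le N}\Delta_P(\theta_n)\ge C_1\frac{(\alpha\rho^2)^{2d}}{N^2}.
$$

*Proof.* We first find a direction in which the parameterization moves only at second order. We then choose a plant whose optimal controller has a first-order component in that direction.

Let $m=d+1$ and $\omega_j=2\pi j/m$. For $0\le k\le d$,
$$
\frac1m\sum_{j=0}^{m-1}F_{\alpha,\omega_j,-k\omega_j}=\frac{\alpha^kq^k}{1-\alpha^mq^m}.
$$
By Lemma 2, each term of this sum equals $g_P/\tau_0$ for some $P\in\mathcal P_\beta$. Averaging Lemma 4 over these plants gives vectors $v_0,\dots,v_d\in\mathbb R^d$ such that, for all $P'\in\mathcal P_\beta$ and $\theta\in\Theta$,
$$
\Big|\Big\langle X_{P'}(\theta),\frac{q^k}{1-\alpha^mq^m}\Big\rangle-v_k^\top\theta\Big|\lesssim\alpha^{-k}L_g\|\theta\|^2.
$$
These $d+1$ vectors are linearly dependent. Choose real $\nu_k$ with $\sum_k\nu_kv_k=0$ and $\sum_k\nu_k^2=1$, and set
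$$
\psi:=\frac{\sum_{k=0}^d\nu_kq^k}{1-\alpha^mq^m}.
$$
Then $\|\psi\|_2\le1/(1-\alpha)$, and
$$
|\langle X_{P'}(\theta),\psi\rangle|\lesssim\alpha^{-d}L_g\|\theta\|^2\qquad\text{for all }P'\in\mathcal P_\beta,\ \theta\in\Theta. \tag{9}
$$

On the circle $|q|=\rho$, the numerator of $\psi$ has mean square $\sum_k\nu_k^2\rho^{2k}\ge\rho^{2d}$. The denominator has modulus at most two. Hence there are $\omega$ and $\varphi$ with
$$
\langle F_{\rho,\omega,\varphi},\psi\rangle=\operatorname{Re}\big(e^{i\varphi}\psi(\rho e^{i\omega})\big)\ge\rho^d/2.
$$
Fix $\Lambda\ge1$ and put $\tau=\delta(\alpha\rho)^d/\Lambda$, where $\delta\le\tau_0$ is chosen below. Let $P$ be the plant of Lemma 2 with $f_P=\tau F_{\rho,\omega,\varphi}$. Then
$$
|\langle X_P^\star,\psi\rangle|\ge\tau\rho^d/2-O(\tau^2),\qquad\Delta_P(0)=\|X_P^\star\|_P^2\lesssim\tau^2.
$$
In particular, $\Lambda\Delta_P(0)\lesssim\delta^2(\alpha\rho)^{2d}$, which is less than $1/d$ for all $d$ once $\delta$ is small.

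For $\theta\in\mathcal B_P(\Lambda)$, inequality (9) gives
$$
|\langle X_P(\theta),\psi\rangle|\lesssim\alpha^{-d}\Lambda\tau^2=\delta\tau\rho^d.
$$
Since also $\tau^2\le\delta\tau\rho^d$, we obtain
$$
|\langle X_P(\theta)-X_P^\star,\psi\rangle|\ge\big(\tfrac12-O(\delta)\big)\tau\rho^d.
$$
Fix $\delta$, independently of $d$ and $\Lambda$, so that the right-hand side is at least $\tau\rho^d/4$. By (5) and Cauchy–Schwarz,
$$
\Delta_P(\theta)\gtrsim\tau^2\rho^{2d}\gtrsim\frac{(\alpha\rho^2)^{2d}}{\Lambda^2}\qquad\text{for all }\theta\in\mathcal B_P(\Lambda).
$$
The two claims follow from Lemma 1 with $\Lambda=4\kappa$ and $\Lambda=2N$, respectively. ∎

**Discussion:** On $\mathcal P_\beta$, three parameters and the Kalman filter give $\varepsilon=0$ by Lemma 3. Without side information, no finite number of parameters does. Reaching error $\varepsilon$ requires
$$
d\ge\frac{\log\big(C_1/(\kappa^2\varepsilon)\big)}{2\log\big(1/(\alpha\rho^2)\big)},
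$$
although every optimal controller has order at most three. The error is always at least $C_1\rho^{6d}/\kappa^2$, and its base approaches $\rho^4$ when $\alpha$ is close to one. A geometric error governed by the Kalman poles, as in [7], is therefore unavoidable once the projector is removed. Part (b) shows that the slowdown is real: no finite-dimensional parameterization gives PG a linear rate that is uniform over $\mathcal P_\beta$.

The most direct way to remove the projector is to optimize over all history gains, as in [6]. For $p\ge3$, this class contains an exactly optimal policy for every plant in $\mathcal P_\beta$. It nevertheless obeys a stronger lower bound.

**Theorem 2 (Unrestricted history gains).** There is $C_2=C_2(\alpha,\rho,\beta)>0$ with the following property. Let $p\ge1$ and $0<r\le1$, and suppose that the parameterization $\tilde K=r\theta^\top$, with $d=2p$, is $L_g$-smooth on $\mathcal P_\beta$. Then both claims of Theorem 1 hold with the right-hand sides $C_2\rho^{4p}/\kappa$ and $C_2\rho^{4p}/N$, respectively.

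*Proof.* Put $\tau=\delta\rho^p/\sqrt\Lambda$, and take $P$ with $f_P=\tau F_{\rho,0,0}=\tau/(1-\rho q)$. Then $|[X_P^\star]_p|\ge\tau\rho^p-O(\tau^2)$. Also $\Lambda\Delta_P(0)\lesssim\delta^2\rho^{2p}$, which is less than $1/d$ for small $\delta$.

Let $\theta\in\mathcal B_P(\Lambda)$. We claim that $\Delta_P(\theta)\gtrsim\tau^2\rho^{2p}$. We may assume $\Delta_P(\theta)\le\tau^2$, so that $X:=X_P(\theta)$ satisfies $\|X\|_2\lesssim\tau$. From $X=M/(D-G_PM)$ we get
$$
X=M+X(1-D+G_PM).
$$
Since $\deg M<p$, this yields
$$
|[X]_p|\le\|X\|_2\|1-D+G_PM\|_2\lesssim\tau\|\theta\|\lesssim\sqrt\Lambda\,\tau^2=\delta\tau\rho^p.
$$
For a small fixed $\delta$, we thus have $|[X-X_P^\star]_p|\ge\tau\rho^p/2$, which proves the claim. Hence $\Delta_P\gtrsim\rho^{4p}/\Lambda$ on $\mathcal B_P(\Lambda)$, and Lemma 1 applies. ∎

**Remark 1 (Scope).** These are worst-case statements. The hard plant depends on $\kappa$ or $N$, and its initial gap is itself small. We do not exclude gradient dominance for each fixed plant with a plant-dependent constant. The results show that such constants must be unbounded on a compact set of well-conditioned plants. They do not cover adaptive controllers or updates with a plant-dependent preconditioner.

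## IV. Tightness of the Lower Bound

We now show that the base $\alpha\rho^2$ and the power of $\kappa$ in Theorem 1(a) cannot be improved. The construction uses the first $d$ impulse-response coefficients as parameters and extrapolates the remaining ones by a smooth nonlinear map.

**Theorem 3 (Matching parameterization).** Let $\alpha\rho^2<\gamma<1$. There are $\beta>0$, $d_0$ and $C_3$, depending only on $(\alpha,\rho,\gamma)$, with the following property. For all $d\ge d_0$ and $\kappa\ge C_3$, some $d$-parameter class of finite-history policies satisfies Assumption 1 and is gradient dominated on $\mathcal P_\beta$, with condition number $\kappa$ and
$$
\varepsilon\le C_3\frac{\gamma^{2d}}{\kappa^2}.
$$
This class contains an $\varepsilon$-optimal policy for every plant in $\mathcal P_\beta$.

*Proof.* In this proof, constants may also depend on $\gamma$. Choose $\rho<\rho'<\alpha<\alpha'<1$ with
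$$
\alpha'\rho'\le\alpha^2,\qquad\alpha'\rho'^2\le\gamma.
$$

*Step 1: local convexity.* For small stable $\mathcal K$,
$$
J_P(\mathcal K)=\int|H|^2\frac{1+|\mathcal K|^2}{|1-G_P\mathcal K|^2}.
$$
At $\xi=0$ and $\mathcal K=0$, the second derivative in a causal direction $E$ is
$$
4\|HE\|_2^2+4\langle UE^2,\bar UH\bar H\rangle=4\|HE\|_2^2,
$$
by (6). The second derivative of the integrand is uniformly continuous in the values of $G_P$ and $\mathcal K$. Hence there are $r_0,m_1,m_2>0$ such that, for small $\beta$,
$$
m_1\|E\|_2^2\le J_P''(\mathcal K)[E,E]\le m_2\|E\|_2^2\qquad\text{whenever }\|\mathcal K\|_\infty\le r_0. \tag{10}
$$
We also take $r_0$ so small that $r_0|G_P(q)|\le1/2$ for $|q|\le1/\alpha'$. All these controllers are then stabilizing.

The first derivative in the direction $q^k$ is
$$
J_P'(\mathcal K)[q^k]=2\int q^kH\bar H\,\frac{G_P+\bar{\mathcal K}}{(1-G_P\mathcal K)^2(1-\bar G_P\bar{\mathcal K})}.
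$$
If $|\mathcal K|\le r_0$ on $|q|\le1/\alpha'$, the factor multiplying $q^k$ is analytic and uniformly bounded on $\alpha'\le|q|\le1$. Moving the contour to $|q|=\alpha'$ then gives
$$
|J_P'(\mathcal K)[q^k]|\lesssim\alpha'^k. \tag{11}
$$

*Step 2: the tail is a Lipschitz function of the head.* Put $r=r_0(1-\alpha/\alpha')/2$. As $\beta\to0$, we have $K^\star\to0$ uniformly. For small $\beta$, the eigenvalues of $\tilde A+\tilde BK^\star$ therefore have modulus at most $(\rho+\rho')/2$. By (1), we can also ensure that
$$
|[\mathcal K_P^\star]_k|\lesssim\rho'^k,\qquad\sum_k|[\mathcal K_P^\star]_k|<r,\qquad\sum_k\alpha^{-2k}[\mathcal K_P^\star]_k^2\le r^2/2. \tag{12}
$$
By Cayley–Hamilton, the coefficients of $\mathcal K_P^\star-\mathcal K_{P'}^\star$ satisfy a monic recurrence of order six whose roots have modulus at most $(\rho+\rho')/2$. The corresponding companion matrices lie in a compact set, so their $k$th powers are $O(\rho'^k)$ uniformly.

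Thus $[\mathcal K_P^\star]_k$ is an $O(\rho'^k)$-Lipschitz function of the first six coefficients of $\mathcal K_P^\star$. Extend it to $t_k:\mathbb R^6\to\mathbb R$ with the same Lipschitz constant [17]. Since the zero controller is optimal at $\xi=0$, we have $t_k(0)=0$.

Given $\lambda\ge1$, let $h=(\alpha'\rho')^d/\lambda$. Mollify $t_k$ at scale $h$ and subtract the value at the origin. The resulting smooth function $\hat t_k$ satisfies
$$
\hat t_k(0)=0,\qquad|\hat t_k-t_k|\lesssim\rho'^kh,\qquad\|\nabla\hat t_k\|\lesssim\rho'^k,\qquad\|\nabla^2\hat t_k\|\lesssim\rho'^k/h.
$$

*Step 3: the parameterization.* Let $d\ge6$ and $x=(x_0,\dots,x_{d-1})=r\theta$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Define
$$
\chi(x)=\chi_0\Big(r^{-2}\sum_{k<d}\alpha^{-2k}x_k^2\Big),\qquad T_k(x)=\chi(x)\,\hat t_k(x_0,\dots,x_5).
$$
Choose $p>d$ with $\rho'^p\le\rho'^dh$, and set
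$$
\mathcal K^x=\sum_{k<d}x_kq^k+T(x),\qquad T(x)=\sum_{d\le k<p}T_k(x)q^k.
$$
This is a history policy of length $p$, and $\mathcal K^0=0$. Since $\|\nabla\chi\|\lesssim\alpha^{-d}$ and $\|\nabla^2\chi\|\lesssim\alpha^{-2d}$,
$$
|T_k|\lesssim\rho'^k,\qquad\|\nabla T_k\|\lesssim\rho'^k\alpha^{-d},\qquad\|\nabla^2T_k\|\lesssim\rho'^k(\alpha^{-2d}+h^{-1}). \tag{13}
$$
The derivative of $T$, as a map into the $\|\cdot\|_2$ norm, is thus bounded by some $\zeta\lesssim(\rho'/\alpha)^d$. Also $\sum_k|T_k|\alpha'^{-k}\lesssim(\rho'/\alpha')^d$. Take $d_0$ so large that this sum is at most $r_0/2$ and $4\zeta m_2\le m_1$.

Then $\|\mathcal K^x\|_\infty\le r_0$ whenever $\|x\|_1<r$. On the support of $\chi$ we have $|x_k|\le r\alpha^k$. There, $|\mathcal K^x|\le r_0$ on $|q|\le1/\alpha'$, so (11) applies.

*Step 4: smoothness.* Let $\mathcal J(x)=J_P(\mathcal K^x)$. The matrices $\nabla^2T_k$ vanish outside the support of $\chi$. The chain rule, together with (10), (11) and (13), gives
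$$
\begin{aligned}
\|\nabla^2\mathcal J\|&\le m_2(1+\zeta)^2+\sum_{d\le k<p}|J_P'(\mathcal K^x)[q^k]|\,\|\nabla^2T_k\|\\
&\lesssim1+(\alpha'\rho')^d(\alpha^{-2d}+h^{-1})\lesssim\lambda.
\end{aligned}
$$

*Step 5: gradient dominance.* Let $x^\star$ consist of the first $d$ coefficients of $\mathcal K_P^\star$. By (12), $x^\star$ lies in the domain and $\chi(x^\star)=1$. Hence
$$
\epsilon_0:=\|\mathcal K^{x^\star}-\mathcal K_P^\star\|_2\lesssim\rho'^dh+\rho'^p\lesssim\gamma^d/\lambda.
$$
Put $v=x-x^\star$ and $E=\mathcal K^x-\mathcal K_P^\star$. Then $\|v\|\le\|E\|_2$, since $v$ consists of the first $d$ coefficients of $E$.

The derivative of $\mathcal K^x$ in the direction $v$ differs from $E$ by at most $2\zeta\|v\|+\epsilon_0$ in the $\|\cdot\|_2$ norm. Since $J_P'(\mathcal K_P^\star)=0$, inequality (10) gives
$$
\nabla\mathcal J(x)^\top v\ge m_1\|E\|_2^2-m_2\|E\|_2\big(2\zeta\|E\|_2+\epsilon_0\big).
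$$
It follows that $\|E\|_2\lesssim\|\nabla\mathcal J(x)\|+\epsilon_0$, and therefore
$$
\mathcal J(x)-J_P^\star\le\tfrac12m_2\|E\|_2^2\lesssim\|\nabla\mathcal J(x)\|^2+\gamma^{2d}/\lambda^2.
$$
At $x=x^\star$, the gap is at most $m_2\epsilon_0^2/2$.

In the variable $\theta=x/r$, we may thus take $L_g=C'\lambda$, $\mu=C'$ and $\varepsilon=C'\gamma^{2d}/\lambda^2$ for some constant $C'\ge1$. Choosing $\lambda=\kappa/C'^2$ completes the proof. ∎

**Remark 2 (Linear histories).** With $T=0$, Steps 1, 4 and 5 show that a plain window of $d$ past outputs has bounded condition number and $\varepsilon\lesssim\rho'^{2d}$. Here $\rho'>\rho$ is arbitrary and $\beta$ is small. Since $\alpha\rho^2>\rho^3$, for $\rho'$ close to $\rho$ no parameterization with bounded condition number saves more than a factor of three in the number of parameters as $\varepsilon\to0$.

## V. Local Analysis Near a General Plant

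The family $\mathcal P_\beta$ was chosen to give exact exponents. We now show that the obstruction does not depend on all-pass dynamics or on the zero controller. In this section, $n=n_x$, the weights $Q,R>0$ are arbitrary, and the plant may be unstable.

**Assumption 2.** The matrix $A$ is invertible, and $A+BK^\star$ and $\tilde A$ have no common eigenvalue.

Comparing leading coefficients in (2) and (3) shows that $a$, $c$, $s$ and $D^\star$ then have degree $n$. The optimal controller is *minimal*, meaning that it has McMillan degree $n$, exactly when $D^\star$ and $M^\star$ are coprime.

We use the following formula for a stabilizing controller $M/D$:
$$
J_P(M/D)-J_P^\star=\sigma_e^2\sigma_s^2\|E\|_2^2,\qquad E:=\frac{D^\star M-M^\star D}{aD-bM}. \tag{14}
$$
Indeed, the closed-loop map from $e$ to $(y,u)$ is $c(D,M)/(aD-bM)$. By (3), it differs from the optimal map by $(b,a)E/s$. The achievable maps form an affine set, by the Youla parameterization. Formula (14) now follows from Pythagoras' theorem and (2).

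**Lemma 5 (Local surjectivity).** Let $P_0$ satisfy Assumption 2. The map $(a,b,c)\mapsto(D^\star,M^\star)$ is a submersion at $P_0$. Moreover, every neighborhood of $P_0$ realizes all pairs $(D,M)$ with $D(0)=1$, $\deg D\le n$ and $\deg M<n$ that are sufficiently close to $(D^\star,M^\star)$.

*Proof.* Let $\mathcal V_k$ be the space of polynomials of degree at most $k$ with zero constant term. Dots denote variations, so that $\dot a,\dot b,\dot c,\dot D\in\mathcal V_n$ and $\deg\dot M<n$. Since $a$ and $b$ are coprime and $\deg a=n$, the maps
$$
(\dot D,\dot M)\mapsto a\dot D-b\dot M,\qquad(\dot a,\dot b)\mapsto\Omega:=a\dot b-b\dot a
$$
are injective. By dimension, both are bijections onto $\mathcal V_{2n}$. In particular, (3) determines $(D^\star,M^\star)$ smoothly from $(a,b,c)$. Differentiating it gives
$$
a\dot D-b\dot M=s\dot c+c\dot s+M^\star\dot b-D^\star\dot a. \tag{15}
$$
We must show that the right-hand side ranges over $\mathcal V_{2n}$. The term $s\dot c$ ranges over all multiples of $s$ in $\mathcal V_{2n}$. It therefore suffices to attain every residue modulo $s$.

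Modulo $s$, the elements $q$, $\bar s$ and $c$ are invertible, the last by Assumption 2. Since $a$ and $b$ are coprime, (3) and (2) imply that there are residues $t_1,t_2$ with
$$
(D^\star,M^\star)\equiv t_1(b,a),\qquad(R\bar a,-Q\bar b)\equiv t_2(b,a).
$$
Here $t_2$ is invertible, because $\bar a$ and $\bar b$ also generate the unit ideal. The first relation gives $M^\star\dot b-D^\star\dot a\equiv t_1\Omega$. Differentiating the second factorization in (2) gives
$$
\sigma_s^2\bar s\dot s\equiv(R\bar a\dot a+Q\bar b\dot b)+(Ra\bar{\dot a}+Qb\bar{\dot b})\equiv-t_2\Omega+RQ\,t_2^{-1}\bar\Omega.
$$
Choose $(\dot a,\dot b)$ so that $\Omega=sv$ with $v\in\mathcal V_n$. The right-hand side of (15) is then congruent to $RQ\,c\,\bar v/(\sigma_s^2t_2)$. The elements $q^{-1},\dots,q^{-n}$ span all residues, so the map is a submersion.

It remains to realize nearby triples $(a,b,c)$ by nearby plants. Put $P_0$ in observer form by a fixed change of coordinates. Then $C(I-qA)^{-1}=\pi^\top/a$ with $\pi=(1,q,\dots,q^{n-1})^\top$, and $a$ and $b$ can be varied freely. Keep $\sigma_e^2$ fixed and set $V=\sigma_e^2[c]_n/[a]_n$. The Laurent polynomial $\sigma_e^2c\bar c-Va\bar a$ is symmetric and has degree at most $n-1$. The linear map $W\mapsto\pi^\top W\bar\pi$ is onto such polynomials. Thus $W$ can be adjusted continuously to satisfy (2), and $W$ and $V$ remain positive definite. ∎

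**Theorem 4 (Local dichotomy).** Let $P_0$ satisfy Assumption 2.

(a) Suppose that $\mathcal K_{P_0}^\star$ is minimal. For small $r>0$, the history gains of length $p=n$ of the form $\tilde K=\tilde K_{P_0}^\star+r\theta^\top$ are smooth and gradient dominated, with $\varepsilon=0$, on some neighborhood of $P_0$. Here $\tilde K_{P_0}^\star$ is the gain associated with $(D^\star,M^\star)$.

(b) Suppose that $\mathcal K_{P_0}^\star$ is not minimal, and let $\mathcal U$ be any neighborhood of $P_0$. Consider any finite-dimensional parameterization that is $L_g$-smooth on $\mathcal U$, satisfies $\mathcal K_0=\mathcal K_{P_0}^\star$, and whose coefficients $[\mathcal K_\theta]_k$ are twice continuously differentiable in $\theta$. Then there is $C_4>0$, depending on $P_0$, $\mathcal U$ and the parameterization, such that both claims of Theorem 1 hold on $\mathcal U$ with the right-hand sides $C_4/\kappa^2$ and $C_4/N^2$. In particular, $\varepsilon=0$ is impossible.

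*Proof.* For (a), by (14) the Hessian of $J_{P_0}$ at $(D^\star,M^\star)$ is the quadratic form
$$
2\sigma_e^2\sigma_s^2\Big\|\frac{D^\star\dot M-M^\star\dot D}{cs}\Big\|_2^2.
$$
If it vanishes, coprimality forces $D^\star$ to divide $\dot D\in\mathcal V_n$, so $\dot D=0$ and $\dot M=0$. The Hessian is therefore positive definite. By continuity, the costs of nearby plants are uniformly smooth and strongly convex on a fixed neighborhood of this gain, which contains their optimal gains.

For (b), constants may depend on $P_0$, $\mathcal U$ and the parameterization. Write $(D^\star,M^\star)=\phi\,(D_0,M_0)$, where $D_0$ and $M_0$ are coprime, $\phi(0)=1$ and $\deg\phi\ge1$. Let $\phi_t(q)=\phi(tq)$.

Choose $d+1$ values of $t$ close to one for which the $\phi_t$ are pairwise coprime. The series $1/(\phi_tD_0)$ are then linearly independent. The derivative of $\theta\mapsto([\mathcal K_\theta]_k)_{k\ge0}$ at the origin has a range of dimension at most $d$. So one of these series, say $F=1/(\phi_tD_0)$, lies outside that range.

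There is thus a linear functional $\ell$, involving finitely many coefficients, that vanishes on the range and satisfies $\ell(F)=1$. By Taylor's theorem, near the origin,
$$
|\ell(\mathcal K_\theta-\mathcal K_0)|\lesssim\|\theta\|^2. \tag{16}
$$
By Lemma 5, for all small $\tau$ there is a plant $P_\tau$, in a fixed small compact neighborhood of $P_0$ inside $\mathcal U$, whose optimal pair is
$$
(\phi_tD_0,\ \phi_tM_0+\tau).
$$
Its optimal controller is $\mathcal K_0+\tau F$. Applying (14) to $M_0/D_0$ gives $\Delta_{P_\tau}(0)\lesssim\tau^2$.

Take $\tau=\delta/\Lambda$ with $\delta$ small and fixed. Then $\Lambda\Delta_{P_\tau}(0)\lesssim\delta^2$, so Lemma 1 applies. For $\theta\in\mathcal B_{P_\tau}(\Lambda)$, inequality (16) yields
$$
|\ell(\mathcal K_\theta-\mathcal K_{P_\tau}^\star)|\ge\tau-O(\Lambda\tau^2)\ge\tau/2.
$$
With $E$ as in (14) and $a,b$ the polynomials of $P_\tau$, we have the power series identity
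$$
\mathcal K_\theta-\mathcal K_{P_\tau}^\star=E\cdot\frac{a-b\mathcal K_\theta}{\phi_tD_0}.
$$
The finitely many coefficients of the second factor that enter $\ell$ are uniformly bounded. Hence $\|E\|_2\gtrsim\tau$, and $\Delta_{P_\tau}\gtrsim1/\Lambda^2$ on $\mathcal B_{P_\tau}(\Lambda)$. Lemma 1 completes the proof. ∎

**Example 1.** Case (b) already occurs for $n=2$. Let $R=1$, $Q=0.805$, and
$$
a=1+0.5q+0.5q^2,\qquad b=q^2,\qquad c=(1+0.4q)(1+0.05q).
$$
Take $\sigma_e^2=1$ and $V=0.04$. Then $c\bar c-Va\bar a$ has degree one and is at least $0.57^2-0.16>0$ on the unit circle, so it is realized by some $W\succ0$.

The factorization (2) holds with $\sigma_s^2=2$ and $s=1+0.3q+0.25q^2$. The roots of $s$ are not real, so Assumption 2 holds. Since
$$
a\,(1+0.2q)-0.23\,b=(1+0.4q)\,s,
$$
equation (3) gives $(D^\star,M^\star)=(1+0.05q)\,(1+0.2q,\ 0.23)$. The optimal controller has order one.

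**Discussion:** Near the pair in Example 1, having a common root is one nondegenerate equation on $(D,M)$. By Lemma 5, the obstructed plants therefore form a hypersurface near this example, and a path of plants that crosses it transversally still does so after a small perturbation. The neighborhood in Theorem 4(b) is arbitrary. Designing the parameterization from an estimate of the plant, and hence of its Kalman projector, thus cannot restore exact uniform gradient dominance there, however accurate the estimate is.

## VI. Conclusions and Future Work

We studied how far the gradient domination results of [7] can be extended when the Kalman projector is unavailable. On an explicit family of well-conditioned plants, every parameterization around the zero controller incurs an error $\gtrsim(\alpha\rho^2)^{2d}/\kappa^2$. On thin families, both the base and the power of $\kappa$ are optimal. For nondegenerate single-input single-output plants and smooth parameterizations, the obstruction occurs exactly at non-minimal optimal controllers.

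Three questions remain open. We have not determined how the optimal exponent depends on the numbers of inputs and outputs. We have not shown that the bound of Theorem 2 is attained. Finally, it would be useful to know whether natural-gradient methods, with a metric estimated from trajectories, can converge at a uniform linear rate on these families.

## References

[1] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[2] H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanović, "On the lack of gradient domination for linear quadratic Gaussian problems with incomplete state information," in *Proc. IEEE CDC*, 2021.

[3] Y. Tang, Y. Zheng, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," *Mathematical Programming*, 2023.

[4] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

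[5] H. Li, X. Li, Y.-H. Ni, and X. Zhang, "Policy optimization in the linear quadratic Gaussian problem: A frequency domain perspective," arXiv:2508.17252, 2025.

[6] T. Sadamoto and T. Tanaka, "Policy gradient method for LQG control via input-output-history representation: Convergence to $O(\epsilon)$-stationary points," arXiv:2510.19141, 2025.

[7] K. Fallah, L. F. Toso, and J. Anderson, "On the gradient domination of the LQG problem," arXiv:2507.09026, 2025.

[8] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," arXiv:2212.13551.

[9] B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[10] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[11] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *Proc. NeurIPS*, 2019.

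[12] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

[13] B. Wahlberg and P. M. Mäkilä, "On approximation of stable linear dynamical systems using Laguerre and Kautz functions," *Automatica*, 1996.

[14] E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," arXiv:2207.03512.

[15] K. J. Åström and B. Wittenmark, *Computer-Controlled Systems*, 3rd ed. Prentice Hall, 1997.

[16] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[17] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, 1934.
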